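# Odd Cycles and the Dimension of Sign-Preserving Cutting Planes for Bilinear Expressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Misener, Smadbeck and Floudas proved that the termwise relaxation of a bilinear expression on a box can be tightened exactly when its graph has an *odd cycle*, that is, a cycle with an odd number of positive edges. This paper extends their condition from two variables to $k$. We consider *sign-preserving* cuts, which use only the bilinear terms of the expression, each with its original sign. For $2\le k\le5$, some such cut is not implied by those on at most $k$ variables if and only if the graph contains an odd cycle or an odd subdivision of $K_4$ with more than $k$ vertices. This criterion fails for every $k\ge6$. If the longest odd cycle has length $\ell$, the number of variables needed per cut lies between $\ell$ and $2^{20\ell}$, whatever the size of the expression, and exponential growth in $\ell$ does occur. For every fixed $k$ this yields a necessary and sufficient condition that can be tested in polynomial time.

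**Keywords:** bilinear functions, cutting planes, convex envelopes, signed graphs, global optimisation

**AMS Subject Classification:** 90C26, 90C20, 90C57, 05C22

## 1. Introduction and Problem Definition

Solvers for quadratically-constrained programs relax each product separately and then look for cuts involving several products. Such cuts are expensive in high dimension. By default, GloMIQO 2 examines groups of three, four and five variables [13].

We study a bilinear expression

$$f(x)=\sum_{ij\in E}Q_{ij}x_ix_j,\qquad x\in[0,1]^V,$$

where $(V,E)$ is a simple graph and every $Q_{ij}$ is nonzero. Its *signed graph* $\Sigma$ gives edge $ij$ the sign $\sigma_{ij}\in\{\pm1\}$ of $Q_{ij}$. Any full-dimensional box can be rescaled to the unit box without changing $\Sigma$.

A *sign-preserving cut*, or simply a *cut*, is a polynomial

$$g(x)=\sum_{ij\in E}q_{ij}x_ix_j+a\cdot x+b,\qquad \sigma_{ij}q_{ij}\ge0\quad(ij\in E),\tag{1}$$

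that is nonnegative on $\{0,1\}^V$, and hence on the box. Replacing $x_ix_j$ by an auxiliary variable $w_{ij}$ turns $g\ge0$ into a linear inequality. Every facet of the convex envelope of a sum of terms of $f$ gives a cut.

The *$k$-variable relaxation* $P_k$ consists of the points $(x,w)$ satisfying all cuts that involve at most $k$ of the variables $x_i$. Thus $P_2$ is the underestimating side of the termwise McCormick relaxation [11]. A cut *dominates* $P_k$ if some point of $P_k$ violates it. Theorem 3.10 of [13] says that a cut dominates $P_2$ exactly when $\Sigma$ has an odd cycle.

Two questions follow. (i) When is there still a dominating cut after all cuts on three, four or five variables have been added? (ii) How many variables can an indispensable cut involve?

Section 2 reviews earlier work. Section 3 answers (i) in Theorem 3.9 and shows that this answer holds for no larger dimension. Section 4 answers (ii) in Theorem 4.4, up to the constant in the exponent, and derives a test for every fixed $k$. Section 5 concludes.

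The restriction in (1) matters. Cuts that reverse signs or introduce new products may achieve the same effect in lower dimension. Our upper bounds on the dimension needed for the convex envelope remain valid if such cuts are allowed, but we do not claim the lower bounds in that setting.

## 2. Literature Review

Misener et al. [13] derived their condition from a theorem of Crama [5]. Boland et al. [3] gave another proof and bounded the gap left by the McCormick relaxation. Cycle and clique inequalities go back to Barahona and Mahjoub [2] and Padberg [14]. Gupte et al. [7] and Harris and Kalinowski [8] found sufficient sets of inequalities for particular graphs. Lee [10] measured the volume removed by the inequalities of short cycles.

The closest extensions of the cycle condition are due to Weller [17] and Michini [12]. They characterise the sign patterns for which the relaxation by *all* cycle inequalities is exact. For arbitrary linear terms, the obstruction is an odd $K_4$ minor. Lemma 3.6 is their result in the form we need, derived from the theorem of Guenin [6]. The present paper differs as follows:

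- It admits every sign-preserving cut of a given dimension, rather than one family of inequalities.
- It covers sign patterns containing odd $K_4$ minors, for which cycle inequalities do not suffice.
- It bounds the dimension of all indispensable cuts without listing them.

Lemma 3.8 extends to arbitrary separators the familiar idea of decomposing inequalities along small separators (e.g., [1]). Section 4.1 is related to the work of Shan [16] and Segal and Verstraete [15] on cycles of logarithmic length in tough graphs. There, deleting $s$ vertices leaves $O(s)$ components, whereas we must allow $2^s$. Briański et al. [4] bound the treedepth of a 2-connected graph by the length $c$ of its longest cycle. Applied directly, their theorem bounds the order of our graphs by $2^{O(c^2)}$. We obtain $2^{O(c)}$ by a different argument.

## 3. Cutting Planes as Signed Graphs

**Definition 3.1.** A path or cycle is *odd* if it has an odd number of positive edges, and *even* otherwise. An *odd $K_4$* is a subdivision of $K_4$, possibly $K_4$ itself, in which the four cycles arising from triangles are odd. We write $\ell(\Sigma)$ for the length of a longest odd cycle, with $\ell(\Sigma)=2$ if there is none. Subgraphs need not be induced.

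The substitution $x_i\mapsto1-x_i$, called *switching*, reverses the signs of the edges at $i$. It maps cuts to cuts on the same variables and preserves the parity of cycles. Two signings of a graph with the same odd cycles differ by switchings [18].

The cuts form a pointed polyhedral cone, so each cut is a sum of cuts on extreme rays.

**Definition 3.2.** A cut is *irreducible* if it spans an extreme ray. Its *support* is the signed graph formed by the variables and products that occur in it. The *cut dimension* $\kappa(\Sigma)$ is the least $k\ge2$ such that every cut is a sum of cuts on at most $k$ variables. Equivalently, it is the least $k\ge2$ such that all irreducible cuts have at most $k$ variables.

Bilinear coefficients cannot cancel in a sum of cuts. Setting unused variables to zero therefore shows that $\kappa(\Sigma')\le\kappa(\Sigma)$ for every subgraph $\Sigma'$. Also, an irreducible cut remains irreducible as a cut of its support.

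**Illustration 3.3.** The McCormick cuts are $x_ix_j$ and $(1-x_i)(1-x_j)$ for a positive edge, and $x_i(1-x_j)$ and $x_j(1-x_i)$ for a negative edge. Let $z_{ij}$ be the sum of the two cuts of edge $ij$. For binary $x$, the vector $z(x)$ indicates the edges that are positive after switching all $i$ with $x_i=1$. An odd cycle $C$ always retains a positive edge, so it gives the *cycle cut* $\sum_{e\in C}z_e-1$.

**Lemma 3.4.** *For $k\ge2$ the following are equivalent:*

*(a) some cut dominates $P_k$;*

*(b) $\kappa(\Sigma)>k$;*

*(c) for some expression $f$ with signed graph $\Sigma$ and some $x$, the bound $\min\{\sum Q_{ij}w_{ij}:(x,w)\in P_k\}$ is smaller than the convex envelope of $f$ at $x$.*

*Proof.* The set $P_k$ is a nonempty polyhedron, and nonnegative constants are cuts. Hence (a) and (b) are equivalent by Farkas' lemma.

Under (c), subtract from $f$ an affine function supporting its envelope at $x$. The result is a dominating cut.

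Under (a), add a small positive multiple of $\sum_ez_e$ to the dominating cut. It is still violated, and its bilinear part $f$ now has signed graph $\Sigma$. The negative of its affine part underestimates $f$, which gives (c). ∎

We quote one theorem without proof. A signed graph has an *odd $K_5$ minor* if, after switching, it contains five disjoint trees of negative edges with a positive edge between every two of them.

**Theorem 3.5** [6]. *Consider a signed graph, with parallel edges allowed, that has no odd $K_5$ minor. Let $z\ge0$ satisfy $\sum_{e\in C}z_e\ge1$ for every odd cycle $C$. Then $z$ is componentwise at least a convex combination of incidence vectors of edge sets that meet every odd cycle.*

**Lemma 3.6** (cf. [12, 17]). *If an irreducible cut has at least three variables and its support $H$ contains no odd $K_4$, then $H$ is an odd cycle.*

*Proof.* Form $H^+$ by joining a new vertex $0$ to each vertex of $H$ by one negative and one positive edge. Suppose $H^+$ has an odd $K_5$ minor. Four of its trees avoid $0$. They yield a subdivision of $K_4$ in $H$ with one positive edge on each of its six paths, which is an odd $K_4$. So Theorem 3.5 applies to $H^+$.

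Let $(x,w)$ satisfy the bounds, McCormick cuts and cycle cuts of $H$. On the edges of $H$, let $z_e$ be the linearisation of the polynomial in Illustration 3.3. Give the negative edge $0i$ the value $x_i$ and the positive edge $0i$ the value $1-x_i$. With $y_i=2x_i-1$ and $y_0=-1$, every edge $e=ij$ satisfies
$$2z_e\ge|y_i+\sigma_ey_j|.$$
By the triangle inequality, an odd cycle through $0$ has weight at least $|y_0|=1$. The cycle cuts give the same bound for all other odd cycles.

An edge set meeting every odd cycle contains the positive edges of some switching, and we may assume that $0$ is not switched. Thus $z$ is at least a convex combination of vectors $z(\xi)$ with $\xi$ binary. On each pair of edges $0i$ both sides sum to one, so $x$ is the same combination of the points $\xi$. It follows that $\sigma_{ij}w_{ij}$ is at least the corresponding combination of the numbers $\sigma_{ij}\xi_i\xi_j$. Hence $(x,w)$ satisfies every cut of $H$.

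By Farkas' lemma, the given cut is a nonnegative combination of bounds, McCormick cuts and cycle cuts. Being irreducible with at least three variables, it is a multiple of a cycle cut. ∎

A *standard path* $i=v_0,v_1,\dots,v_p,j$ has its last edge positive and all others negative. Put

$$\pi_{ij}=\sum_{t=0}^{p-1}x_{v_t}(1-x_{v_{t+1}})+x_{v_p}x_j .\tag{2}$$

For binary $x_i,x_j$, the minimum of $\pi_{ij}$ over binary values of the interior variables is $x_ix_j$.

**Lemma 3.7.** *If $\Sigma$ contains an odd cycle or an odd $K_4$ with $n$ vertices, then $\kappa(\Sigma)\ge n$.*

*Proof.* We may assume that $\Sigma$ is this subgraph. After switching, it consists of $r\in\{3,4\}$ branch vertices $1,\dots,r$, pairwise joined by standard paths. The polynomial
$$g=1-\sum_{i=1}^rx_i+\sum_{i<j}\pi_{ij}$$
is a cut, because $1-s+\binom s2\ge0$ for all integers $s\ge0$.

Set every $x_v$ to $1/(r-1)$. Set $w_e=1/(r-1)$ on negative edges and $w_e=0$ on positive edges. At this point the linearisation of $g$ equals $1-r/(r-1)<0$.

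Delete any edge $e$, say from the path between $i$ and $j$. The remaining graph has a colouring with $r-1$ colours in which negative edges join equal colours and positive edges join different colours. Indeed, colour $i$ and $j$ alike and give the other branch vertices their own colours. Give the interior of each intact path the colour of its first vertex, and extend along the two pieces of the broken path.

On all coordinates except $w_e$, our point is the average of the binary points given by the colour classes. It therefore satisfies every cut that omits an edge, and in particular every cut on fewer than $n$ variables. ∎

The next lemma restricts the shape of every irreducible cut.

**Lemma 3.8.** *Let $H$ be the support of an irreducible cut $g$, and let $S\subseteq V(H)$ have $s$ elements. Then*

$$\#\{\text{components of }H-S\}+\#\{\text{edges of }H\text{ within }S\}\le2^s-s.\tag{3}$$

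*In particular, $H$ is 2-connected if it has at least three vertices.*

*Proof.* Let $r$ be the left side of (3), and write $g=g_0+g_1+\dots+g_r$ as follows. The part $g_0$ is affine in $x_S$. Each other part is either the term of one edge within $S$, or the sum of all terms containing a variable of one component of $H-S$. Let $\mu_j(x_S)$ be the minimum of $g_j$ over binary values of the variables outside $S$. Different parts share no such variable, so $g_0+\sum_{j\ge1}\mu_j\ge0$ on $\{0,1\}^S$.

Modulo affine functions, the functions on $\{0,1\}^S$ form a space of dimension $2^s-s-1$. Suppose that $r>2^s-s$. Then the vectors $\varepsilon\in\mathbb R^r$ for which $A=\sum_j\varepsilon_j\mu_j$ is affine form a space of dimension at least two. Choose one whose entries are not all equal and satisfy $|\varepsilon_j|\le1$. Put $h=\sum_j\varepsilon_jg_j-A$.

The polynomials $g\pm h$ obey the sign conditions in (1). Their minima over the variables outside $S$ are
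$$g_0+\sum_j(1\pm\varepsilon_j)\mu_j\mp A=g_0+\sum_j\mu_j\ge0 ,$$
so both are cuts. The parts $g_1,\dots,g_r$ are nonzero and have disjoint sets of monomials, none of which occurs in $A$. Hence $h$ is not a multiple of $g$, contradicting irreducibility.

The cases $s=0$ and $s=1$ give the last assertion. ∎

**Theorem 3.9.** *Let $2\le k\le5$. A sign-preserving cut dominating the $k$-variable relaxation exists if and only if $\Sigma$ contains an odd cycle or an odd $K_4$ with more than $k$ vertices.*

*Proof.* ($\Leftarrow$) Apply Lemmas 3.7 and 3.4.

($\Rightarrow$) Let $H$ be the support of an irreducible cut with more than $k$ variables. Suppose that every odd cycle and every odd $K_4$ in $H$ has at most $k$ vertices. By Lemma 3.6, $H$ contains an odd $K_4$. Choose one, $K$, with as many vertices as possible. Then $4\le|V(K)|\le k$, and $H-V(K)$ is nonempty.

An *ear* is a path of length at least two with distinct ends in $K$ and interior outside $K$. Each component of $H-V(K)$ has at least two neighbours in $K$, and any two of them are joined by an ear. We use the following observation:

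$(*)$ *An ear joining the ends of an edge of $K$ has the opposite parity to that edge.*

Otherwise, replacing the edge by the ear would give a larger odd $K_4$.

*Case 1: $K$ has five vertices.* Then $k=5$. Let the branch vertices be $a,b,c,d$, with $ab$ subdivided by $t$. Switch so that $at$ is the only negative edge of $K$.

The cycles $atbcda$ and $atbdca$ are even and together cover the edges of $K$. By $(*)$, an ear joining two vertices adjacent in $K$ would therefore give an odd cycle with at least six vertices. So would an ear from $t$ to $c$, because the paths $tadbc$ and $tbdac$ have opposite parities. The same holds for an ear from $t$ to $d$.

Every component of $H-V(K)$ therefore has neighbourhood $\{a,b\}$. By (3), $H-\{a,b\}$ has at most two components, so $t$ is adjacent to $c$ or $d$, say to $c$. Whatever the sign of $tc$, the paths $atcdb$ and $adctb$ have opposite parities. One of them, together with an ear from $a$ to $b$, forms an odd cycle with at least six vertices. This is a contradiction.

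*Case 2: $K$ has four vertices.* Call them $a,b,c,d$, and switch so that all six edges are positive. By $(*)$, every ear is even.

Let $D$ be a component of $H-V(K)$. If $D$ had only two neighbours, deleting them would leave at least two components. These neighbours are adjacent, so (3) would fail. Thus $D$ has at least three neighbours.

Take any ear through $D$, say from $a$ to $b$. Join a third neighbour, say $c$, to the interior of the ear by a shortest path through $D$. With the triangle $abc$ this forms a subdivision of $K_4$, which is odd because all ears are even. By the choice of $K$, the ear has length two.

If $D$ had two or more vertices, 2-connectivity would give two disjoint edges between $D$ and $K$, and hence a longer ear. So every component is a single vertex. Its edges all have the same sign, and we switch to make them positive.

Let $u$ be such a vertex, adjacent to $a,b,c$. Then $uadbcu$ is an odd cycle of length five. Hence $k=5$, and there is a second vertex $v$ outside $K$.

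If $u$ and $v$ both have neighbourhood $S=\{a,b,c\}$, the left side of (3) is at least $6$, while the right side is $5$. Otherwise we can relabel $K$ so that $u$ is adjacent to $a,b,c$ and $v$ is adjacent to $a,b,d$. In the complete graph on $a,b,c,u$, replace $ab$ by the odd path $avdb$. This gives an odd $K_4$ with six vertices, a contradiction. ∎

For $k=2$ the condition says that $\Sigma$ has an odd cycle. In that case Lemma 3.4(c) holds for *every* $f$ with signed graph $\Sigma$: at the centre of the box, the unique minimising $w$ has $z=0$ and violates a cycle cut. Theorem 3.9 thus contains Theorem 3.10 of [13].

For $k\ge3$, whether a dominating cut improves the bound for one particular $f$ can depend on the magnitudes of its coefficients. For instance, triangle inequalities suffice for even wheels with unit coefficients [8], although large wheels have long odd cycles.

**Corollary 3.10.** *If $\Sigma$ contains no odd $K_4$, then $\kappa(\Sigma)=\ell(\Sigma)$.*

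*Proof.* Combine Lemmas 3.6 and 3.7. ∎

**Corollary 3.11.** *If some $m\ge1$ variables meet every product, then $\kappa(\Sigma)\le2^m$.*

*Proof.* Let $S$ consist of those of the $m$ variables that occur in a given irreducible cut. Each other variable of the cut is a component of $H-S$. Now apply (3). ∎

For example, the products of $m$ qualities with any number of flowrates in a pool need only cuts on $2^m$ variables. Example 4.3 shows that this is tight within a factor of two.

**Proposition 3.12.** *For every $k\ge6$, the "only if" part of Theorem 3.9 is false.*

*Proof.* Join vertices $1,2,3$ pairwise by standard paths with $k-5$, $1$ and $0$ interior vertices. Add vertices $u,v$, each joined to $1,2,3$ by positive edges. This signed graph has $k+1$ vertices.

Deleting $1,2,3$ leaves four components, so no cycle is spanning. A spanning subdivision of $K_4$ would have four of $1,2,3,u,v$ as branch vertices, and the fifth inside one of its six paths. That path would have two positive edges and each other path one. So no odd $K_4$ is spanning.

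It remains to show that $\kappa>k$. With $s=x_1+x_2+x_3$, let
$$g=x_u(s-1)+x_v(s-2)+\pi_{12}+\pi_{13}+\pi_{23}-2s+3 .$$
Without the subdivisions, this inequality appears in Gupte et al. [7]. At binary points,

$$\begin{aligned}\min(0,s-1)&=s-1-x_1x_2-x_1x_3-x_2x_3+x_1x_2x_3,\\ \min(0,s-2)&=s-2-x_1x_2x_3 .\end{aligned}\tag{4}$$

Thus, for each binary $(x_1,x_2,x_3)$, the minimum of $g$ over the other variables is zero. In particular, $g$ is a cut.

Write $g$ as a sum of cuts, and let $h$ be a summand containing $x_ux_1$. Then $h$ vanishes at every zero of $g$. At these zeros, $x_u$ is free when $s=1$ and $x_v$ is free when $s=2$. The terms of $h$ containing $x_u$ or $x_v$ are therefore
$$\theta x_u(s-1)+\theta'x_v(s-2),\qquad\theta>0,\ \theta'\ge0 .$$

Minimising $h$ over all variables except $x_1,x_2,x_3$ gives the zero function on $\{0,1\}^3$. Each path contributes a function of its two ends only. By (4), the cubic coefficient forces $\theta'=\theta$. The path from $i$ to $j$ must then contribute $x_ix_j$ with coefficient $\theta$. If $h$ omitted an edge of this path, its contribution would be affine. Hence $h$ involves all $k+1$ variables. ∎

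## 4. Cutting Planes of Higher Dimension

Although the criterion of Theorem 3.9 stops at five variables, odd cycles continue to control the cut dimension. The proof uses Lemma 3.8 and two statements about graphs.

### 4.1. Long cycles in the support of a cut

**Lemma 4.1.** *Let $H$ be a 2-connected signed graph containing an odd cycle. Then every cycle of $H$ has length at most $2\ell(H)-2$.*

*Proof.* The argument is standard. Let $C$ be an even cycle, switched so that its edges are negative, and let $Z$ be an odd cycle. We find an odd path that meets $C$ only in its two distinct ends.

If $Z$ shares at least two vertices with $C$, split $Z$ at these vertices and take an odd piece. Otherwise, 2-connectivity gives two disjoint paths from $Z$ to $C$. If there is a common vertex, we take it as one of these paths. The two arcs of $Z$ between the paths have opposite parities, so one of them completes an odd path.

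This odd path and the longer arc of $C$ between its ends form an odd cycle of length at least $|C|/2+1$. ∎

**Theorem 4.2.** *Let $H$ be a 2-connected graph whose longest cycle has length $c$. If $H-S$ has at most $2^{|S|}$ components for every vertex set $S$, then $|V(H)|\le2^{10c}$.*

*Proof.* A *region* is a nonempty vertex set $R$ that induces a connected subgraph and omits at least two vertices of $H$. Its set $N(R)$ of outside neighbours has at least two elements.

For distinct $a,b\in N(R)$, let $\lambda_R(a,b)$ be the largest number of interior vertices of an $a$–$b$ path with interior in $R$. Define
$$\Phi(R)=\min\sum_{i=1}^m\lambda_R(a_i,a_{i+1}),\qquad a_{m+1}=a_1,$$
where the minimum is over all orderings $a_1,\dots,a_m$ of $N(R)$. We prove by induction on $|R|$ that

$$|R|\le2^{9\Phi(R)}.\tag{5}$$

The idea is to delete a longest path from $R$ and show that few of the remaining components have $\Phi$ close to $\Phi(R)$.

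*Step 1: two inequalities.* For distinct $a,b,z\in N(R)$,

$$\lambda_R(a,b)+1\le\lambda_R(a,z)+\lambda_R(z,b).\tag{6}$$

To see this, join $z$ through $R$ to the interior of a longest $a$–$b$ path, and split that path at the first vertex reached.

Next, let $D,D'$ be disjoint regions with distinct common neighbours $a,b$. Let $W$ be a path with $t\ge0$ edges from $z\in N(D)$ to $z'\in N(D')$ that avoids $D\cup D'\cup\{a,b\}$. Suppose that every $a$–$b$ path with interior in $D\cup W\cup D'$ has at most $M$ interior vertices. Traversing $D,W,D'$ in the two possible directions gives
$$\lambda_D(a,z)+t+1+\lambda_{D'}(z',b)\le M,\qquad\lambda_{D'}(a,z')+t+1+\lambda_D(z,b)\le M .$$
Adding these and using (6), we obtain

$$\big(M-\lambda_D(a,b)\big)+\big(M-\lambda_{D'}(a,b)\big)\ge2t+4.\tag{7}$$

*Step 2: deleting a path lowers $\Phi$.* Fix an optimal ordering $a_1,\dots,a_m$ for $R$. Let $P=p_0p_1\dots p_L$ be a path from $p_0=a_1$ to $p_L=a_m$ with $L-1=\lambda_R(a_1,a_m)$ interior vertices, all in $R$.

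Let $D$ be a component of $R\setminus V(P)$. It is a region, and it has a neighbour in the interior of $P$. Let $p_\alpha$ and $p_\beta$ be its first and last neighbours on $P$. Let $b_1,\dots,b_h$ be its neighbours among $a_2,\dots,a_{m-1}$, in order. It misses $\delta=m-2-h$ of these vertices.

The *legs* of $D$ are the consecutive pairs of the sequence $p_\alpha,b_1,\dots,b_h,p_\beta$. If $h=0$ then $\alpha<\beta$, so every leg has distinct ends. Assign each leg a *cap*:

| Leg | Cap |
|---|---|
| $(p_\alpha,b_1)$ | $\lambda_R(a_1,b_1)-\alpha$ |
| $(b_i,b_{i+1})$ | $\lambda_R(b_i,b_{i+1})$ |
| $(b_h,p_\beta)$ | $\lambda_R(b_h,a_m)-(L-\beta)$ |
| $(p_\alpha,p_\beta)$, if $h=0$ | $\lambda_R(a_1,a_m)-\alpha-(L-\beta)$ |

Consider a path between the ends of a leg whose interior lies in $R$ and avoids all $p_i$ with $i\le\alpha$ or $i\ge\beta$. Extending it along $P$ shows that its number of interior vertices is at most the cap. In particular, the *slack* of a leg, defined as its cap minus $\lambda_D$ of its ends, is nonnegative. Put
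$$\rho(D)=\delta+\alpha+(L-\beta)+\text{the total slack of the legs of }D .$$

By $\delta$ applications of (6), the values of $\lambda_D$ on the legs sum to at most
$$\sum_{i=1}^{m-1}\lambda_R(a_i,a_{i+1})-\rho(D).$$

Complete the legs to a cyclic ordering of $N(D)$ by returning from $p_\beta$ to $p_\alpha$ through the neighbours of $D$ on $P$. For consecutive such neighbours $p_i,p_j$ with $i<j$, the maximality of $P$ gives $\lambda_D(p_i,p_j)\le j-i-1$. The return therefore costs at most the number of interior vertices of $P$ outside $N(D)$, which is at most $L-2$. Hence

$$\Phi(D)\le\Phi(R)-1-\rho(D).\tag{8}$$

*Step 3: at most $2^{8\rho+4}$ components have $\rho(D)=\rho$.* We may assume that there are two such components $D,D'$, missing $\delta$ and $\delta'$ vertices.

Among the pairs $(a_i,a_{i+1})$ with $2\le i\le m-2$, at most $2(\delta+\delta')$ contain a missed vertex. Each of the other pairs, say $\nu$ in number, is a leg of both components. Apply (7) with $W$ in the interior of $P$. It shows that the two slacks of such a leg sum to at least $4$. Thus $\delta+\delta'+4\nu\le2\rho$, and

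$$m\le3+\nu+2(\delta+\delta')\le4\rho+3.\tag{9}$$

Group the components with $\rho(D)=\rho$ by the triple $(\alpha,\beta,j)$, where $b_1=a_j$, or $j=m$ if $h=0$. Since $\alpha+(L-\beta)+(j-2)\le\rho$, there are at most $\binom{\rho+3}3\le4^\rho$ groups. Members of a group have the same first leg, with the same cap.

Fix a group, and call $p_i$ *inner* if $\alpha<i<\beta$. If exactly one member has an inner neighbour, set that member aside. Let $Z$ be the set of inner neighbours of the remaining members.

If $p_i$ and $p_{i'}$ are inner neighbours of different members, (7) applied to the first leg gives $|i-i'|\le\rho-2$. If $Z$ is nonempty, at least two members have inner neighbours, so any two indices occurring in $Z$ differ by at most $2(\rho-2)$. In all cases $|Z|\le2\rho$.

The remaining members are components of $H-S$, where
$$S=\{a_2,\dots,a_{m-1}\}\cup\{p_\alpha,p_\beta\}\cup Z .$$
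By (9), $|S|\le6\rho+3$. So a group has at most $1+2^{6\rho+3}\le2^{6\rho+4}$ members, which proves the count.

*Step 4: summation.* The induction hypothesis, (8) and Step 3 give
$$|R|\le L-1+\sum_{\rho\ge0}2^{8\rho+4}\,2^{9(\Phi(R)-1-\rho)}\le\Phi(R)+2^{9\Phi(R)-4}\le2^{9\Phi(R)}.$$
This includes the base case, in which $R\setminus V(P)$ is empty, and proves (5).

Finally, let $C$ be a longest cycle of $H$, and let $R$ be a component of $H-V(C)$. For consecutive neighbours of $R$ on $C$, the value of $\lambda_R$ is at most the number of interior vertices of the arc between them. Hence $\Phi(R)\le c-2$. There are at most $2^c$ components, so
$$|V(H)|\le c+2^c\,2^{9(c-2)}\le2^{10c}.\qquad∎$$

### 4.2. Bounds on the cut dimension

**Example 4.3.** Let $m\ge2$. Take variables $x_1,\dots,x_m$ and one variable $t_a$ for each $a\in\{0,1\}^m$. Make the edge between $x_i$ and $t_a$ positive if $a_i=0$ and negative otherwise. The graph is complete bipartite, and its cycles have length at most $2m$. We show that
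$$\kappa\ge2^{m-1}+m .$$

Let $\Delta_a(x)$ be the affine function giving the Hamming distance from a binary $x$ to $a$. Then
$$g=1+\sum_at_a\big(\Delta_a(x)-1\big)$$
is a cut. It vanishes at a binary point whenever $t_x=1$ and $t_a=0$ for all $a$ with $\Delta_a(x)\ge2$. The variables $t_a$ with $\Delta_a(x)=1$ are free.

Let $h=A(x)+\sum_at_aB_a(x)$, with $A$ and all $B_a$ affine, be a nonzero summand in a decomposition of $g$ into cuts. It vanishes at every zero of $g$. So $B_a$ vanishes at the $m$ affinely independent neighbours of $a$, and $B_a=\theta_a(\Delta_a-1)$ for some $\theta_a$. Evaluating $h$ at $x=a$, with $t_a=1$ and all other $t$-variables zero, gives $\theta_a=A(a)$.

The function $A$ is nonzero because $h$ is, and it is nonnegative on the box because $A(x)=h(x,0)$. Therefore
$$\theta_a+\theta_{\mathbf1-a}=2A(\tfrac12,\dots,\tfrac12)>0\qquad\text{for every }a .$$
Thus $h$ involves at least $2^{m-1}$ variables $t_a$ and all $m$ variables $x_i$.

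**Theorem 4.4.** *The dimension of sign-preserving cuts satisfies, for every signed graph $\Sigma$,*
$$\ell(\Sigma)\le\kappa(\Sigma)\le2^{20\,\ell(\Sigma)} .$$
*The lower bound is attained for every value of $\ell(\Sigma)$. For every $\ell\ge4$, some $\Sigma$ has $\ell(\Sigma)\le\ell$ and $\kappa(\Sigma)>2^{\lfloor\ell/2\rfloor-1}$.*

*Proof.* The lower bound is Lemma 3.7. By Corollary 3.10, single edges and odd cycles attain it. The last assertion is Example 4.3 with $m=\lfloor\ell/2\rfloor$.

For the upper bound, let $H$ be the support of an irreducible cut with at least three variables. By Lemma 3.8, $H$ satisfies the hypotheses of Theorem 4.2. By Lemma 3.6 it contains an odd cycle, so Lemma 4.1 gives $c\le2\ell(\Sigma)-2$. Theorem 4.2 now gives $|V(H)|\le2^{20\ell(\Sigma)}$. ∎

By Lemma 3.4, cuts on at most $2^{20\ell(\Sigma)}$ variables give the convex envelope of every expression with signed graph $\Sigma$.

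### 4.3. A test for each fixed dimension

**Corollary 4.5.** *For each $k\ge2$ there is a finite, computable list $\mathcal F_k$ of signed graphs, each with at most $2^{20k}$ vertices, with the following property. A sign-preserving cut dominating $P_k$ exists if and only if $\Sigma$ contains an odd cycle with more than $k$ vertices or a member of $\mathcal F_k$. For fixed $k$, this can be tested in polynomial time.*

*Proof.* Let $\mathcal F_k$ consist of the signed graphs with at most $2^{20k}$ vertices and cut dimension greater than $k$. The list can be computed by enumerating extreme rays.

Either obstruction forces $\kappa(\Sigma)>k$. Conversely, suppose that $\kappa(\Sigma)>k\ge\ell(\Sigma)$. By Theorem 4.4, the support of an irreducible cut with more than $k$ variables belongs to $\mathcal F_k$.

Members of $\mathcal F_k$ are detected by enumeration. To detect a long odd cycle, consider each 2-connected block that contains an odd cycle. For every path on $2k-1$ vertices in the block, check whether its ends remain connected after its interior is deleted. If so, the block has a cycle of length at least $2k-1$, and Lemma 4.1 gives an odd cycle longer than $k$. Otherwise all cycles of the block have length at most $2k-2$ and can be enumerated. ∎

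For $k\le5$, Theorem 3.9 gives a much shorter list. If the four triangle cycles of an odd $K_4$ have length at most $k$, it has at most $2k$ edges and hence at most $2k-2$ vertices. Table 1 records the resulting tests.

**Table 1.** A sign-preserving cut dominates $P_k$ exactly when $\Sigma$ contains one of the listed subgraphs.

| $k$ | Odd cycles | Further obstructions |
|---|---|---|
| 2 | any | none [13] |
| 3 | length at least 4 | odd $K_4$ on 4 vertices |
| 4 | length at least 5 | odd $K_4$ on 5 or 6 vertices |
| 5 | length at least 6 | odd $K_4$ on 6, 7 or 8 vertices |
| $\ge6$ | length at least $k+1$ | $\mathcal F_k$; odd $K_4$s alone do not suffice |

## 5. Conclusion

For sign-preserving cuts, the cycle condition of Misener et al. [13] is the first in a sequence of necessary and sufficient conditions, one for each dimension. Up to five variables the only obstructions are odd cycles and odd $K_4$s, and five is the exact limit of this description. Among sign patterns whose odd cycles have length at most $\ell$, the largest cut dimension is $2^{\Theta(\ell)}$. We have not determined the best constant in the exponent, which lies between $1/2$ and $20$. The general test of Corollary 4.5 is of theoretical interest only, whereas the tests for $k\le5$ are explicit.

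## References

[1] F. Barahona, The max-cut problem on graphs not contractible to $K_5$, *Oper. Res. Lett.* 2 (1983), 107–111.

[2] F. Barahona and A.R. Mahjoub, On the cut polytope, *Math. Program.* 36 (1986), 157–173.

[3] N. Boland, S.S. Dey, T. Kalinowski, M. Molinaro and F. Rigterink, Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions, *Math. Program.* 162 (2017), 523–535.

[4] M. Briański, G. Joret, K. Majewski, P. Micek, M.T. Seweryn and R. Sharma, Treedepth vs circumference, arXiv:2211.11410.

[5] Y. Crama, Concave extensions for nonlinear 0–1 maximization problems, *Math. Program.* 61 (1993), 53–60.

[6] B. Guenin, A characterization of weakly bipartite graphs, *J. Combin. Theory Ser. B* 83 (2001), 112–168.

[7] A. Gupte, T. Kalinowski, F. Rigterink and H. Waterer, Extended formulations for convex hulls of some bilinear functions, *Discrete Optim.* 36 (2020), 100569.

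[8] M. Harris and T. Kalinowski, Convex hulls for graphs of quadratic functions with unit coefficients: even wheels and complete split graphs, arXiv:2007.05656.

[9] F. Harary, On the notion of balance of a signed graph, *Michigan Math. J.* 2 (1953), 143–146.

[10] J. Lee, Exact volume computation for Boolean quadric polytopes of series-parallel graphs, arXiv:2610.00734.

[11] G.P. McCormick, Computability of global solutions to factorable nonconvex programs: Part I, *Math. Program.* 10 (1976), 147–175.

[12] C. Michini, Tight cycle relaxations for the cut polytope, *SIAM J. Discrete Math.* 35 (2021).

[13] R. Misener, J.B. Smadbeck and C.A. Floudas, Dynamically generated cutting planes for mixed-integer quadratically constrained quadratic programs and their incorporation into GloMIQO 2, *Optim. Methods Softw.* 30 (2015), 215–249.

[14] M. Padberg, The Boolean quadric polytope: some characteristics, facets and relatives, *Math. Program.* 45 (1989), 139–172.

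[15] L. Segal and J. Verstraete, Logarithmic circumference in tough graphs, arXiv:2609.16083.

[16] S. Shan, Long cycles in 2-connected tough graphs, arXiv:2609.12135.

[17] A. Weller, Characterizing tightness of LP relaxations by forbidding signed minors, in *Proc. 32nd Conference on Uncertainty in Artificial Intelligence*, 2016.

[18] T. Zaslavsky, Signed graphs, *Discrete Appl. Math.* 4 (1982), 47–74. The case without odd cycles is due to Harary [9].
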